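\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Necessary and sufficient Legendre LMI conditions for\\ hyperbolic PDE--ODE systems with constant coefficients}
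\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For retarded systems with one delay, the linear matrix inequalities (LMI) built from Legendre moments are known to become necessary for stability at a large order. This paper settles the same question for linear ordinary differential equations coupled to first-order hyperbolic systems on an interval, with constant coefficients, arbitrary nonzero speeds, and arbitrary in-domain and boundary coupling matrices. The usual LMI are eventually feasible exactly when the system is exponentially stable and its hyperbolic part alone has a strictly dissipated weighted $L^2$ energy. One explicit Volterra term weakens the second requirement to a scaled small-gain condition on the boundary reflections, and no quadratic functional made of a $C^1$ weight and a compact operator does better. One further scalar multiplier gives a sequence of LMI that is necessary and sufficient for the exponential stability of every system in the class. When the data, the inverse gaps between distinct speeds and a reflection gain are bounded, the order needed is at most logarithmic in the norm of the resolvent on the imaginary axis. Two examples show that the three ranges are distinct.

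\medskip
\noindent\emph{Keywords:} Hyperbolic systems; Systems with time-delay; Stability analysis; Converse Lyapunov theorems; LMI; Legendre polynomials.
\end{abstract}

\section{Introduction}

A delay is the simplest transport equation. Channels, transmission lines, strings and heat exchangers involve several transport equations, with different speeds, which exchange energy inside the domain and by reflection at its ends \cite{BCbook}. Actuators and controllers add ordinary differential equations (ODE) at the boundary.

A common way to analyze such systems is to add a quadratic form in the first $n$ Legendre moments of the state to a weighted $L^2$ energy. This leads to sufficient conditions in the form of linear matrix inequalities (LMI). The method was introduced for delay systems in \cite{SG15}, and then carried over to transport and string equations \cite{Safi,Barreau18} and to integral quadratic constraints \cite{Barreau20}. Functionals with piecewise polynomial kernels form a larger class \cite{Peet21}.

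Converse results concern mostly delay systems. Bajodek, Seuret and Gouaisbaut \cite{BSG} proved that every exponentially stable retarded system with one delay satisfies the Legendre LMI at some order, and they estimated that order. A converse theorem for polynomial functionals is given in \cite{PB11}. There are also finite positivity tests based on the delay Lyapunov matrix, for retarded systems \cite{Gomez,BGS23,Aleks} and for neutral ones \cite{Portilla}. For hyperbolic systems, weighted energies alone are known to miss stable systems, because of in-domain coupling \cite{BC11} or of reflections \cite{CBA}. To our knowledge, it was not known how much of this gap is closed by moments or by integral kernels.

This paper answers three questions for hyperbolic PDE--ODE systems with constant coefficients on an interval.
\begin{itemize}
\item \emph{Which stable systems do the existing functionals reach?} Moments reach exactly those whose hyperbolic part already has a strictly dissipated weighted energy. Arbitrary integral kernels reach exactly those whose reflections satisfy a scaled small-gain condition, and one explicit Volterra term is then enough (Theorem~\ref{thm:main}(a),(b), for $C^1$ weights).
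\item \emph{Do some Legendre LMI reach every stable system?} Yes, after adding one scalar multiplier (Theorem~\ref{thm:main}(c)). No rational relation between the speeds is assumed or excluded. Neutral systems with several arbitrary delays are a special case.
\item \emph{At which order?} At an order logarithmic in the resolvent norm, with a factor that depends only on bounds for the data and for two quantities computed from them (Theorem~\ref{thm:order}).
\end{itemize}

Several ingredients come from earlier work. The plan of approximating an exact Lyapunov functional by Legendre polynomials is that of \cite{BSG}. Their proof uses an explicit Lyapunov matrix, which we replace by a smoothed Gramian. That the coupling between different speeds disappears at high frequency is classical \cite{NRL}. Our Volterra term is an integral version of Kawashima's compensator \cite{SK}, and its coefficient solves the commutator equation that backstepping kernels satisfy on the diagonal \cite{CVKB}. Rodrigues and Zumbrun \cite{RZ} combine compensators and diagonal scalings to obtain high-frequency damping estimates for roll waves. The scaled small-gain condition is that of \cite{CBA}, and it is known to be stronger than stability \cite{Anderson,CBA}.

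Section~\ref{sec:suff} introduces three families of LMI and proves that they are sufficient. Section~\ref{sec:nec} determines the exact range of each. Section~\ref{sec:order} estimates the order and Section~\ref{sec:ex} gives two examples. The technical proofs are in the appendices.

\medskip
\emph{Notations:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\He(M)=M+M^\top$, and $\otimes$ is the Kronecker product. The symbols $\succ$ and $\succeq$ apply to symmetric matrices and to quadratic forms. The spaces $L^2$, $H^1$ and $C^1$ are taken on $[0,1]$, as are integrals without limits. Hilbert norms and inner products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and spaces are complexified when needed. The mean of a function $u$ is $\bar u=\int u$. The $e_i$ are the coordinate vectors.

\section{Sufficient LMI stability conditions for hyperbolic systems}\label{sec:suff}

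\subsection{System data}

Let $\Lambda=\diag(\lambda_1,\dots,\lambda_{n_u})$, where the speeds $\lambda_i$ are real and nonzero and may be repeated. Let $I_+$ and $I_-$ be the coordinate projections on the components with positive and with negative speed. Put
\[
\Delta=\diag(|\lambda_i|),\qquad \tau_i=1/|\lambda_i|,\qquad \tau=\max_i\tau_i,\qquad \theta(\xi)=\xi I_++(1-\xi)I_- ,
\]
so that $\Lambda\theta'=\Delta$. The inflow and the outflow of a function $a$ are
\[
a_\tin=I_+a(0)+I_-a(1),\qquad a_\out=I_+a(1)+I_-a(0).
\]
We study the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bw,\qquad \partial_tu+\Lambda\partial_\xi u=Mu,\qquad u_\tin=Cx+Dw,\qquad w=u_\out,
\end{equation}
where $\xi\in(0,1)$, $x(t)\in\R^{n_x}$ with $n_x\ge0$, $u(t,\xi)\in\R^{n_u}$, and all matrices are real and constant. The state is $X=(x,u)\in\cX=\R^{n_x}\times L^2$ and the generator is
\[
\cA X=(Ax+Bu_\out,\ \cL u),\qquad \cL u=-\Lambda u'+Mu,
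\]
with domain $\mathcal D(\cA)=\{(x,u):u\in H^1,\ u_\tin=Cx+Du_\out\}$. Solutions starting in $\mathcal D(\cA)$ are called classical.

The delay system of \cite{BSG} is the case $\Lambda=I/h$, $M=0$, $D=0$. With $M=0$ and general $\Lambda$ and $D$, one obtains neutral systems with any finite number of delays.

A \emph{weight} is a symmetric matrix function $Q\in C^1$ that commutes with $\Lambda$. For a weight, put
\[
Q_\tin=\Delta\big(I_+Q(0)+I_-Q(1)\big),\qquad Q_\out=\Delta\big(I_+Q(1)+I_-Q(0)\big).
\]
For any matrix $M$ and any $a\in H^1$, integration by parts gives
\begin{equation}\label{eq:energy}
2\int a^\top Q(-\Lambda a'+Ma)=a_\tin^\top Q_\tin a_\tin-a_\out^\top Q_\out a_\out+\int a^\top\big(\Lambda Q'+\He(QM)\big)a .
\end{equation}
The weight $\tilde Q=\Delta^{-1}(I+(2|D|^2+1)\theta)\succ0$ has $\tilde Q_\tin=I$ and $\tilde Q_\out=(2|D|^2+2)I$. By \eqref{eq:energy}, the derivative of $|x|^2+\int u^\top\tilde Qu$ along \eqref{eq:sys} is at most $c\|X\|^2-|w|^2$ for some $c$. For large $s$, the operator $s-\cA$ is thus injective. It is then onto, since it defines a linear two-point boundary value problem. By the Lumer--Phillips theorem, $\cA$ generates a $C_0$-semigroup $e^{t\cA}$, and classical solutions satisfy
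\begin{equation}\label{eq:short}
\sup_{0\le t\le1}\|X(t)\|^2+\int_0^1|w(t)|^2\,dt\le c_0^2\|X(0)\|^2 .
\end{equation}
Here $c_0\ge1$ depends only on a bound for the norms of $A,B,C,D,M,\Lambda,\Lambda^{-1}$.

\begin{definition}[GES]
System \eqref{eq:sys} is globally exponentially stable (GES) if there are $c,\alpha>0$ such that $\|e^{t\cA}\|\le ce^{-\alpha t}$ for all $t\ge0$.
\end{definition}

By Datko's theorem \cite{Datko}, this holds if and only if $\int_0^\infty\|e^{t\cA}X\|^2dt<\infty$ for every $X\in\cX$.

\subsection{Legendre moments}

Let $l_0,l_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Pi_n$ be the orthogonal projection on the polynomials of degree less than $n$. Put
\[
\ell_n=[l_0\ \cdots\ l_{n-1}]^\top\otimes I_{n_u},\qquad \zeta_n=\int\ell_nu,\qquad \chi_n=\chi_n(X)=(x,\zeta_n).
\]
Define $\mathbf L_n$ by $\ell_n'=(\mathbf L_n\otimes I)\ell_n$, and put $\ell_n^\tin=\ell_n(0)I_++\ell_n(1)I_-$ and $\ell_n^\out=\ell_n(1)I_++\ell_n(0)I_-$. Integration by parts shows that classical solutions satisfy
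\begin{equation}\label{eq:moments}
\dot\chi_n=\bA_n\chi_n+\bB_nw,\qquad
\bA_n=\begin{bmatrix}A&0\\ \ell_n^\tin\Delta C&\mathbf L_n\otimes\Lambda+I_n\otimes M\end{bmatrix},\quad
\bB_n=\begin{bmatrix}B\\ \ell_n^\tin\Delta D-\ell_n^\out\Delta\end{bmatrix}.
\end{equation}
Let $\cJ u$ be the primitive of $u$ with zero mean. Then
\begin{equation}\label{eq:J}
\cJ u'=u-\bar u,\qquad (\cJ u)(1)=\int\xi u,\qquad (\cJ u)(0)=\int(\xi-1)u .
\end{equation}
Let $\mathbf J_n$ be the Gram matrix of $\cJ l_0,\dots,\cJ l_{n-1}$. The next inequalities are standard and are proved in Appendix~\ref{app:leg}.

\begin{lemma}\label{lem:leg}
\emph{(i)} For $a\in H^1$ and $n\ge1$, $\|(I-\Pi_n)a\|\le\frac1{2n}\|(I-\Pi_{n-1})a'\|$.

\emph{(ii)} $\|\cJ\|\le\frac12$, and $\|\cJ(I-\Pi_n)\|\le\frac1n$ for $n\ge2$.
\end{lemma}

\subsection{In-domain coupling and reflections}

For a constant matrix $\Gamma$, put $M_\Gamma=M+\Lambda\Gamma-\Gamma\Lambda$, $y=\cJ u$ and
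\begin{equation}\label{eq:vf}
v=u+\Gamma y,\qquad f=(\Gamma M-M_\Gamma\Gamma)y+\Gamma\Lambda\bar u,\qquad g=Cx+(\Gamma y)_\tin-D(\Gamma y)_\out .
\end{equation}
By \eqref{eq:J}, $\partial_ty=-\Lambda(u-\bar u)+My$. Since $\partial_\xi y=u$, classical solutions satisfy
\begin{equation}\label{eq:v}
\partial_tv+\Lambda\partial_\xi v=M_\Gamma v+f,\qquad v_\out=w+(\Gamma y)_\out,\qquad v_\tin=Dv_\out+g .
\end{equation}
The vectors $\bar u$, $y(0)$, $y(1)$ and $g$ are linear functions of $\chi_2$.

Let $M_0$ be obtained from $M$ by setting to zero the entries $M_{ij}$ with $\lambda_i\ne\lambda_j$. It commutes with $\Lambda$. We have $M_{\Gamma_\star}=M_0$ for
\[
(\Gamma_\star)_{ij}=\frac{M_{ij}}{\lambda_j-\lambda_i}\ \text{ if }\lambda_i\ne\lambda_j,\qquad (\Gamma_\star)_{ij}=0\ \text{ otherwise}.
\]
With this choice, different speeds interact inside the domain only through $f$, which is smoother than $u$. One crossing of the domain followed by one reflection is then described by $KZ(s)$, where
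\[
E=e^{M_0\Delta^{-1}},\qquad K=DE,\qquad Z(s)=\diag(e^{-s\tau_i}).
\]
Let $\Sigma$ be the set of sums $\sum_ik_i\tau_i$ with integers $k_i\ge0$. For large $\Re s$, the Neumann series gives the absolutely convergent expansion $(I-KZ(s))^{-1}=\sum_{\sigma\in\Sigma}H_\sigma e^{-s\sigma}$, where
\begin{equation}\label{eq:H}
H_0=I,\qquad H_\sigma=\sum_iH_{\sigma-\tau_i}Ke_ie_i^\top\ \ (\sigma>0),\qquad H_\sigma=0\ \ (\sigma\notin\Sigma).
\end{equation}
For $T\ge0$, define the finite sums
\[
p_T=\sum_{\sigma\le T}|H_\sigma|,\qquad q_T=\sum_i\ \sum_{T-\tau_i<\sigma\le T}|H_\sigma Ke_i| .
\]
We call $T$ \emph{admissible} if $q_T<1$, and then define the reflection gain
\[
\gamma_T=\frac{2p_T^2}{(1-q_T)^2}\big(1+|D|^2\tau^2e^{2\tau|M_0|}\big).
\]
The following integral quadratic constraint is proved in Appendix~\ref{app:iqc}.

\begin{lemma}\label{lem:iqc}
Let $\Gamma=\Gamma_\star$ and let $T$ be admissible. There is $c$ such that, for all classical solutions and all $t\ge0$,
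\[
\int_0^t\Big(|v_\tin|^2-\gamma_T\big(\|f\|^2+|g|^2\big)\Big)\le c\|X(0)\|^2 .
\]
\end{lemma}

\subsection{Sufficient LMI conditions}

Fix $n\ge2$. The unknowns are symmetric matrices $\bP$ of size $n_x+nn_u$ and $R,W$ of size $n_u$, a polynomial weight $Q$ of degree at most $n$, and a scalar $\nu$. Define
\begin{align*}
\Psi_\xi&=v^\top\big(\Lambda Q'(\xi)+\He(Q(\xi)M_\Gamma)\big)v+2v^\top Q(\xi)f+\nu\gamma_T|f|^2+u^\top Ru-y^\top Wy-\bar u^\top W\bar u,\\
\Theta_n&=v_\tin^\top(Q_\tin-\nu I)v_\tin-v_\out^\top Q_\out v_\out+\nu\gamma_T|g|^2+\bar u^\top W\bar u+\zeta_n^\top(2\mathbf J_n\otimes W-I_n\otimes R)\zeta_n,\\
\Phi_n&=2\chi_n^\top\bP(\bA_n\chi_n+\bB_nw)+\Theta_n .
\end{align*}
Here $\Psi_\xi$ is read as a quadratic form in three independent vectors $u,y,\bar u\in\R^{n_u}$, through \eqref{eq:vf}. Likewise $\Theta_n$ and $\Phi_n$ are quadratic forms in $(\chi_n,w)$, through \eqref{eq:J}--\eqref{eq:v}. The conditions of order $n$ are
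\begin{equation}\label{eq:LMI}
\begin{gathered}
\bP\succeq0,\qquad \nu\ge0,\qquad 0\preceq2W\prec n^2R,\qquad \Phi_n\prec0,\\
Q(\xi)\succeq0\quad\text{and}\quad\Psi_\xi\preceq0\qquad\text{for all }\xi\in[0,1].
\end{gathered}
\end{equation}
They are linear in the unknowns. The second line is equivalent to finite LMI. Indeed, a symmetric polynomial matrix of degree at most $2d$ is positive semidefinite on $[0,1]$ if and only if it equals $S_0+\xi(1-\xi)S_1$, where $S_0$ and $S_1$ are matrix sums of squares of degrees at most $2d$ and $2d-2$ \cite{DS}.

\begin{definition}
Conditions \eqref{eq:LMI} are called
\begin{itemize}
\item the \emph{plain} LMI when $\Gamma=0$ and $\nu=0$;
\item the \emph{compensated} LMI when $\Gamma=\Gamma_\star$ and $\nu=0$;
\item the \emph{complete} LMI when $\Gamma=\Gamma_\star$, $T$ is admissible and $\nu$ is an unknown.
\end{itemize}
In the first two cases the terms in $\nu\gamma_T$ are omitted and no $T$ is needed.
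\end{definition}

The plain LMI are the usual Bessel--Legendre conditions, written for \eqref{eq:sys} with $\bP\succeq0$.

\begin{theorem}\label{thm:suff}
If the plain, the compensated or the complete LMI are feasible at some order, then system \eqref{eq:sys} is GES.
\end{theorem}

\begin{proof}
Consider the nonnegative functional
\begin{equation}\label{eq:V}
V(X)=\chi_n^\top\bP\chi_n+\int v^\top Qv ,
\end{equation}
and put $\tilde u=(I-\Pi_n)u$. Orthogonality, and Lemma~\ref{lem:leg}(ii) applied to $W^{1/2}u$, give
\[
\int u^\top Ru=\zeta_n^\top(I_n\otimes R)\zeta_n+\int\tilde u^\top R\tilde u,\qquad
\int y^\top Wy\le2\zeta_n^\top(\mathbf J_n\otimes W)\zeta_n+\frac2{n^2}\int\tilde u^\top W\tilde u .
\]
Differentiate $V$ along a classical solution by means of \eqref{eq:energy}, \eqref{eq:moments} and \eqref{eq:v}. For some $\eps>0$, we obtain
\begin{equation}\label{eq:diss}
\dot V+\nu\Big(\gamma_T\big(\|f\|^2+|g|^2\big)-|v_\tin|^2\Big)\le\Phi_n+\int\Psi_\xi-\int\tilde u^\top\Big(R-\frac{2W}{n^2}\Big)\tilde u\le-\eps\|X\|^2 .
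\end{equation}
Integrate in time, using Lemma~\ref{lem:iqc} if $\nu>0$. This gives $\int_0^\infty\|X\|^2dt\le c\|X(0)\|^2$. The bound extends to all initial states by density, and Datko's theorem applies.
\end{proof}

\section{Necessity of the LMI conditions: Existence of an order}\label{sec:nec}

We compare the LMI with stability, and also with two classes of functionals that involve neither polynomials nor any particular integral inequality.

\begin{definition}
Let $V(X)=\int u^\top Qu+\langle X,\cK X\rangle$, where $Q\in C^1$ is symmetric and $\cK$ is bounded and self-adjoint on $\cX$. We call $V$ a \emph{Lyapunov functional} if $V\ge0$ and $\dot V\le-\eps\|X\|^2$ along classical solutions, for some $\eps>0$. It is of \emph{finite-rank type} if $\cK$ has finite rank, and of \emph{compact type} if $\cK$ is compact.
\end{definition}

We do not assume that $V$ is coercive, that $\cK\succeq0$, or that $Q$ commutes with $\Lambda$. The finite-rank type covers finitely many moments against arbitrary $L^2$ functions. The compact type covers all square-integrable kernels, among them those of \cite{Peet21,CVKB}. The argument has five steps, one in each subsection.

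\smallskip
\noindent\underline{Step 1.} \emph{State the conditions that a weight has to meet.}\\
\underline{Step 2.} \emph{Given such a weight and a stable system, construct the other unknowns.}\\
\underline{Step 3.} \emph{Show that a stable system has an admissible $T$.}\\
\underline{Step 4.} \emph{Extract such a weight from any functional of finite-rank or compact type.}\\
\underline{Step 5.} \emph{Combine these facts.}

\subsection{Conditions on the weight}

We say that $\mathsf B(M)$ holds if some weight $Q\succ0$ satisfies
\[
\Lambda Q'+\He(QM)\prec0\ \text{ on }[0,1],\qquad D^\top Q_\tin D\prec Q_\out .
\]
This is the strict form of the condition for a basic quadratic Lyapunov function \cite{BCbook}, for the hyperbolic part alone. It does not involve $A$, $B$ or $C$.

\begin{lemma}\label{lem:S}
$\mathsf B(M_0)$ holds if and only if
\begin{equation}\label{eq:S}
K^\top SK\prec S\quad\text{for some }S\succ0\text{ that commutes with }\Lambda .
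\end{equation}
\end{lemma}

\begin{proof}
Let $F=\exp(M_0\Delta^{-1}\theta)$, so that $\Lambda F'=M_0F$. The map $Q\mapsto G=F^\top QF$ is a bijection of the positive definite weights, and
\[
\Lambda G'=F^\top\big(\Lambda Q'+\He(QM_0)\big)F,\qquad G_\tin=Q_\tin,\qquad G_\out=E^\top Q_\out E .
\]
Hence $\mathsf B(M_0)$ asks for $\Lambda G'\prec0$ and $K^\top G_\tin K\prec G_\out$. Since $G_\out-G_\tin=\int\Lambda G'$, it implies \eqref{eq:S} with $S=G_\tin$. Conversely, take $G=\Delta^{-1}S(I-\eps\theta)$ with $\eps>0$ small.
\end{proof}

\subsection{Construction of the matrices $\bP$, $R$ and $W$}

Put $\varrho=\sup_{\omega\in\R}\|(\ii\omega-\cA)^{-1}\|$. This number is finite when the system is GES. The next lemma is the core of the necessity proof: a form in $n$ moments can dissipate the first $m$ of them at an arbitrarily small cost. It is proved in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:core}
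Assume that \eqref{eq:sys} is GES. Let $m\ge1$ and $\eta>0$, and let $L$ bound $n_x$, $n_u$ and the norms of $A,B,C,D,M,\Lambda,\Lambda^{-1}$. There is $c=c(L,m,\eta)$ such that, for every $n\ge\max\{m,\,c\log(2+\varrho)\}$, some $\bP\succeq0$ satisfies
\[
2\chi_n^\top\bP(\bA_n\chi_n+\bB_nw)\le-|\chi_m|^2+\eta\big(|\chi_n|^2+|w|^2\big)\qquad\text{for all }(\chi_n,w).
\]
\end{lemma}

\begin{lemma}\label{lem:complete}
Assume that \eqref{eq:sys} is GES, and fix $\Gamma$ and $\gamma_T$. Suppose that a polynomial weight $Q\succeq0$ and a scalar $\nu\ge0$ satisfy
\begin{equation}\label{eq:seed}
\Lambda Q'+\He(QM_\Gamma)\prec0\ \text{ on }[0,1],\qquad D^\top(Q_\tin-\nu I)D-Q_\out\prec0 .
\end{equation}
Then \eqref{eq:LMI} is feasible, with this $Q$ and this $\nu$, for all large $n$.
\end{lemma}

\begin{proof}
The $(u,u)$ block of $\Psi_\xi$ is $\Lambda Q'+\He(QM_\Gamma)+R$. Take $R=rI$ with $r>0$ so small that this block is negative definite on $[0,1]$. By a Schur complement, $\Psi_\xi\preceq0$ on $[0,1]$ once $W$ is a large multiple of $I$. Fix such a $W$. Then $2W\prec n^2R$ for large $n$.

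Fix $m\ge2$ with $8|W|\le m^2r$. For $n\ge m$, Lemma~\ref{lem:leg}(ii) gives
\[
\zeta_n^\top(2\mathbf J_n\otimes W-I_n\otimes R)\zeta_n\le2|W|\Big(\frac{|\zeta_m|}2+\frac{|\zeta_n|}m\Big)^2-r|\zeta_n|^2\le|W|\,|\zeta_m|^2-\frac r2|\zeta_n|^2 .
\]
The other terms of $\Theta_n$ make up a quadratic form in $(\chi_2,w)$ that does not depend on $n$. Its $(w,w)$ block is the second matrix in \eqref{eq:seed}. So there are $\eps,\beta>0$, independent of $n\ge m$, such that
\[
\Theta_n\le-\eps\big(|\chi_n|^2+|w|^2\big)+\beta|\chi_m|^2 .
\]
Apply Lemma~\ref{lem:core} with $\eta=\eps/(2\beta)$ and multiply the resulting matrix by $\beta$. Then $\Phi_n\prec0$.
\end{proof}

\subsection{Existence of an admissible horizon}

Let $\cA_0a=-\Lambda a'+M_0a$, with domain $\mathcal D(\cA_0)=\{a\in H^1:a_\tin=Da_\out\}$. By Dirichlet's approximation theorem, there are $\omega_j\to\infty$ such that the unitary matrices $U_j(\xi)=\exp(-\ii\omega_j\xi\Lambda^{-1})$ satisfy $U_j(1)\to I$. Near these frequencies, $\cA$ acts like $\cA_0$. The next two lemmas are proved in Appendix~\ref{app:hf}.

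\begin{lemma}\label{lem:packet}
For every $a\in\mathcal D(\cA_0)$ there are $X_j\in\mathcal D(\cA)$ such that, in the norm of $\cX$,
\[
X_j-(0,U_ja)\to0,\qquad(\cA-\ii\omega_j)X_j-(0,U_j\cA_0a)\to0 .
\]
\end{lemma}

\begin{lemma}\label{lem:adm}
If \eqref{eq:sys} is GES, then $(I-KZ(s))^{-1}$ exists and is bounded on a half-plane $\Re s\ge-\alpha$ with $\alpha>0$, and $q_T\to0$ as $T\to\infty$.
\end{lemma}

\subsection{Obstructions to the two classes of functionals}

A finite-rank term cannot act on the in-domain coupling, and a compact term cannot act on the reflections. The precise statement is proved in Appendix~\ref{app:obs}.

\begin{lemma}\label{lem:obs}
If \eqref{eq:sys} has a Lyapunov functional of finite-rank type, then $\mathsf B(M)$ holds. If it has one of compact type, then $\mathsf B(M_0)$ holds.
\end{lemma}

\subsection{Necessary and sufficient LMI conditions}

\begin{theorem}\label{thm:main}
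Consider any system of the form \eqref{eq:sys}.
\begin{itemize}
\item[\emph{(a)}] The following are equivalent: the plain LMI are feasible at some order; a Lyapunov functional of finite-rank type exists; the system is GES and $\mathsf B(M)$ holds.
\item[\emph{(b)}] The following are equivalent: the compensated LMI are feasible at some order; a Lyapunov functional of compact type exists; the system is GES and \eqref{eq:S} holds.
\item[\emph{(c)}] The complete LMI are feasible for some admissible $T$ and some order if and only if the system is GES.
\end{itemize}
In each case, feasibility at one order implies feasibility at all sufficiently large orders. If the system is GES, all large $T$ are admissible, and any admissible $T$ can be used in \emph{(c)}.
\end{theorem}

\begin{proof}
(a) and (b). When $\nu=0$, inequality \eqref{eq:diss} shows that \eqref{eq:V} is a Lyapunov functional. It is of compact type because $\cJ$ is compact, and of finite-rank type if $\Gamma=0$. Next, a Lyapunov functional implies GES by Datko's theorem, and Lemmas~\ref{lem:obs} and~\ref{lem:S} give $\mathsf B(M)$ or \eqref{eq:S}. Finally, the third statement means that the system is GES and that $\mathsf B(M_\Gamma)$ holds, with $\Gamma=0$ or $\Gamma=\Gamma_\star$. The inequalities in $\mathsf B(M_\Gamma)$ are strict, so by approximation in $C^1$ the weight can be taken polynomial. Lemma~\ref{lem:complete} with $\nu=0$ gives feasibility at all large orders.

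(c) Sufficiency is Theorem~\ref{thm:suff}. Assume that the system is GES. By Lemma~\ref{lem:adm}, all large $T$ are admissible. Fix any admissible $T$ and take
\begin{equation}\label{eq:choice}
d=\lceil2\tau(2|M_0|+1)\rceil,\qquad Q=(2I-\theta)^d,\qquad \nu=2^d|\Lambda| .
\end{equation}
We have $\Lambda Q'=-d\Delta(2I-\theta)^{d-1}\preceq-\frac d{2\tau}Q$. Since $Q$ commutes with $M_0$, we also have $\He(QM_0)\preceq2|M_0|Q$. So the first matrix in \eqref{eq:seed} is $\preceq-Q\preceq-I$. Since $Q_\tin=2^d\Delta\preceq\nu I$ and $Q_\out=\Delta$, the second one is $\preceq-\Delta$. Lemma~\ref{lem:complete} concludes the proof.
\end{proof}

For two common classes of systems, the multiplier $\nu$ is not needed.

\begin{corollary}
Assume that either \emph{(i)} $n_u=2$, $\lambda_1>0>\lambda_2$ and $D$ has zero diagonal, or \emph{(ii)} $n_u\le5$ and the $\tau_i$ are rationally independent. Then \eqref{eq:sys} is GES if and only if the compensated LMI are feasible at some order.
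\end{corollary}

\begin{proof}
We must show that GES implies \eqref{eq:S}. By Lemma~\ref{lem:adm}, $\det(I-KZ(s))\ne0$ for $\Re s\ge-\alpha$. In case (i), $K$ has zero diagonal and this determinant is $1-K_{12}K_{21}e^{-s(\tau_1+\tau_2)}$. Hence $|K_{12}K_{21}|<1$, and $S=\diag(s_1,1)$ works whenever $K_{21}^2<s_1$ and $s_1K_{12}^2<1$. In case (ii), by Silkowski's criterion \cite[Chapter~3]{BCbook}, the absence of such zeros implies that $K\diag(e^{\ii\phi_i})$ has spectral radius less than one for all real $\phi_i$. For real matrices of size at most five, this is equivalent to \eqref{eq:S} with a diagonal $S$ \cite{CBA}.
\end{proof}

\section{Necessity of the LMI conditions: Estimation of the order}\label{sec:order}

A stable system has an admissible $T$ and a finite $\varrho$. Both notions make sense whether or not the system is stable, and they determine one order at which the test is conclusive.

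\begin{theorem}\label{thm:order}
Suppose that $T$ is admissible and that $\varrho<\infty$. Let $L$ bound $n_x$, $n_u$, $\gamma_T$ and the norms of $A,B,C,D,M,\Gamma_\star,\Lambda,\Lambda^{-1}$. There is a constant $c_L$, depending only on $L$, such that for every
\[
n\ge N^\ast=\big\lceil c_L\log(2+\varrho)\big\rceil,
\]
system \eqref{eq:sys} is GES if and only if the complete LMI of order $n$ are feasible.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. For necessity, use the choice \eqref{eq:choice}. Since $|M_0|\le|M|$, the degree $d$, the scalar $\nu$ and the $C^1$ norm of $Q$ are bounded in terms of $L$. The two matrices in \eqref{eq:seed} are $\preceq-I$ and $\preceq-I/L$. So in the proof of Lemma~\ref{lem:complete} we may take $r=1/2$, and then $W$, $m$, $\eps$ and $\beta$ depending only on $L$. The requirements on the order are $n\ge\max\{d,m\}$ and that of Lemma~\ref{lem:core}. They hold for $n\ge N^\ast$ if $c_L$ is large enough.
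\end{proof}

\begin{remark}
For the delay system of \cite{BSG}, the same proof works with $\Gamma=0$, $\nu=0$, $W=0$, $Q=(2-\xi)I$ and $R=I/h$. After normalization, $\Phi_n\prec0$ is then the derivative condition of \cite{BSG}, and adding a small multiple of $I$ to $\bP$ gives their positivity condition. We thus recover their converse theorem, with $\bP\succ0$ and with an order logarithmic in $\varrho$. Their estimate is quadratic in the inverse of a matrix that becomes singular on the stability boundary. It is, however, a closed formula, whereas we have not evaluated $c_L$.
\end{remark}

\section{Examples}\label{sec:ex}

The following systems show that the three ranges in Theorem~\ref{thm:main} are distinct. Both have $n_x=0$ and depend on a parameter $\kappa>0$.

\begin{example}[Moments fail at every order]
Consider
\[
\partial_tu_1+\partial_\xi u_1=-2\kappa u_2,\qquad\partial_tu_2-\partial_\xi u_2=0,\qquad u_1(t,0)=0,\qquad u_2(t,1)=u_1(t,1).
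\]
Integration along the characteristics shows that $z(t)=u_1(t,1)$ satisfies $z(t)=-\kappa\int_{t-2}^tz$ for $t\ge2$. Hence $\dot z(t)=-\kappa z(t)+\kappa z(t-2)$. The only root of $s+\kappa=\kappa e^{-2s}$ with $\Re s\ge0$ is the simple root $0$. So $z$ converges exponentially to a constant \cite{HVL}, and the integral relation forces this constant to be zero. The state is a bounded function of the restriction of $z$ to $[t-2,t]$. The system is therefore GES for every $\kappa>0$.

With $Q=\diag(q_1,q_2)$, condition $\mathsf B(M)$ requires $(1/q_1)'>0$, $q_2'>0$, $(1/q_1)'q_2'>4\kappa^2$ and $q_2(1)<q_1(1)$. The Cauchy--Schwarz inequality then gives
\[
4\kappa^2<\int(1/q_1)'\int q_2'<\frac{q_2(1)}{q_1(1)}<1 .
\]
So for $\kappa\ge1/2$ there is no Lyapunov functional of finite-rank type. On the other hand, $K=\begin{bsmallmatrix}0&0\\1&0\end{bsmallmatrix}$ satisfies \eqref{eq:S} with $S=\diag(2,1)$. The compensated LMI are thus eventually feasible for every $\kappa>0$.
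\end{example}

\begin{example}[All integral kernels fail]
Let $\Lambda=\diag(\lambda,\lambda,\mu,\mu)$ with distinct $\lambda,\mu>0$, let $M=0$, and impose
\[
u_1(t,0)=u_3(t,0)=\kappa\big(u_4(t,1)-u_2(t,1)\big),\qquad u_2(t,0)=u_3(t,1),\qquad u_4(t,0)=u_1(t,1).
\]
Put $h=1/\lambda+1/\mu$. For $t\ge h$, both $u_2(t,1)$ and $u_4(t,1)$ equal $u_1(t-h,0)$. The state therefore vanishes for $t\ge2h$, whatever $\kappa$, $\lambda$ and $\mu$ are. The complete LMI are eventually feasible.

Suppose that \eqref{eq:S} holds. Let $O_1=\begin{bsmallmatrix}0&1\\1&0\end{bsmallmatrix}$ and $O_2=\begin{bsmallmatrix}1&0\\0&-1\end{bsmallmatrix}$, which anticommute. The orthogonal matrix $O=\diag(O_1,O_1,O_2,O_2)$ commutes with $S\otimes I_2$, so $(K\otimes I_2)O$ has spectral radius less than one. Its square maps $(b,0,b,0)$ to $(b',0,b',0)$ with $b'=2\kappa O_2O_1b$. Hence $\kappa<1/2$. For $\kappa\ge1/2$, the system reaches zero in finite time and yet has no Lyapunov functional of compact type.
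\end{example}

\section{Conclusions}

For hyperbolic PDE--ODE systems with constant coefficients, Legendre moments remove all the conservatism that comes from bounded frequencies, and what remains is decided at high frequency. A retarded system has no obstruction there, which explains the converse theorem of \cite{BSG}. In general there are two obstructions, in-domain coupling and reflections. A Volterra term removes the first and a scalar multiplier removes the second. The resulting LMI are necessary and sufficient for exponential stability.

The results are theoretical, and the numerical behavior of the LMI has not been tested. Space-dependent coefficients and a usable value of $c_L$ are left open.

\appendix

\section{Proof of Lemma~\ref{lem:leg}}\label{app:leg}

We have $-(\xi(1-\xi)l_k')'=k(k+1)l_k$. So the $l_k'$ are orthogonal for the measure $\xi(1-\xi)d\xi$, with squared norms $k(k+1)$. For $b\in H^1$, Bessel's inequality for this measure gives
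\[
n^2\|(I-\Pi_n)b\|^2\le\sum_kk(k+1)\Big|\int l_kb\Big|^2\le\int\xi(1-\xi)|b'|^2\le\tfrac14\|b'\|^2 .
\]
Taking $b=a-\cJ\Pi_{n-1}a'$ proves (i). The case $n=1$ gives $\|\cJ\|\le1/2$.

Let $n\ge2$ and $\tilde u=(I-\Pi_n)u$. By \eqref{eq:J}, $\cJ\tilde u$ vanishes at both ends. Integration by parts then gives $\Pi_{n-1}\cJ\tilde u=0$. By (i), $\|\cJ\tilde u\|\le\|\tilde u\|/(2n-2)\le\|\tilde u\|/n$. \qed

\section{Proof of Lemma~\ref{lem:iqc}}\label{app:iqc}

Extend all signals by zero to negative times, and write $\|\cdot\|_t$ for the $L^2$ norm over the time interval $(0,t)$. Let $\mathcal Z$ delay the $i$th component by $\tau_i$. Since $M_0$ couples only equal speeds, integration of \eqref{eq:v} along the characteristics gives
\[
v_\out=E\mathcal Zv_\tin+d_0+d_1 .
\]
The term $d_0$ comes from the initial state, and $\|d_0\|_t\le c\|X(0)\|$. On the block of components with speed $\lambda_i>0$,
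\[
d_1(t)=\tau_i\int e^{M_0\tau_i(1-\xi)}f\big(t-\tau_i(1-\xi),\xi\big)\,d\xi .
\]
For a negative speed, $1-\xi$ is replaced by $\xi$. Hence $\|d_1\|_t\le\tau e^{\tau|M_0|}\|f\|_t$. The boundary condition becomes $(I-K\mathcal Z)v_\tin=g+D(d_0+d_1)$. By \eqref{eq:H},
\[
\Big(\sum_{\sigma\le T}H_\sigma e^{-s\sigma}\Big)(I-KZ(s))=I-\sum_i\ \sum_{T-\tau_i<\sigma\le T}H_\sigma Ke_ie_i^\top e^{-s(\sigma+\tau_i)} .
\]
Read this as an identity between combinations of delays, and apply it to $v_\tin$. Delays do not increase $\|\cdot\|_t$, so
\[
(1-q_T)\|v_\tin\|_t\le p_T\big(\|g\|_t+|D|\tau e^{\tau|M_0|}\|f\|_t+c|D|\,\|X(0)\|\big).
\]
Squaring and using the Cauchy--Schwarz inequality gives the result. \qed

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

In this proof, $c$ denotes constants that depend only on $L$, $m$ and $\eta$.

\paragraph{A weak form of the generator.}
For $Y=(\psi_0,\psi)\in\R^{n_x}\times H^1$, put $\|Y\|_1=\|Y\|+\|\psi'\|$. For arbitrary $(X,w)\in\cX\times\R^{n_u}$, define
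\[
\mathfrak a(Y;X,w)=\psi_0^\top(Ax+Bw)+\int(\Lambda\psi'+M^\top\psi)^\top u+\psi_\tin^\top\Delta(Cx+Dw)-\psi_\out^\top\Delta w .
\]
This form has three properties.
\begin{itemize}
\item[(A1)] $|\mathfrak a(Y;X,w)|\le c\|Y\|_1(\|X\|+|w|)$.
\item[(A2)] If $\psi$ is a polynomial of degree less than $n$, then $\mathfrak a(Y;X,w)=\chi_n(Y)^\top(\bA_n\chi_n(X)+\bB_nw)$.
\item[(A3)] If $Y\in\mathcal D(\cA^*)$, then $\psi\in H^1$, the function component of $\cA^*Y$ is $\Lambda\psi'+M^\top\psi$, and $\mathfrak a(Y;X,w)=\langle\cA^*Y,X\rangle$ for all $(X,w)$.
\end{itemize}
The first two follow from the definition. The first two claims of (A3) follow by testing against $(0,u)$ with $u\in C_c^\infty(0,1)$. The last claim holds by integration by parts when $X\in\mathcal D(\cA)$ and $w=u_\out$. Such pairs are dense in $\cX\times\R^{n_u}$, because boundary values can be changed in thin layers.

\paragraph{Smoothing.}
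Let $\varphi_1,\dots,\varphi_J$, with $J=n_x+mn_u$, be the orthonormal elements of $\cX$ such that the $\langle\varphi_j,X\rangle$ are the entries of $\chi_m(X)$. By \eqref{eq:moments} and \eqref{eq:short}, $|\chi_m(e^{t\cA}X-X)|\le c\sqrt t\,\|X\|$ for $t\le1$. So there is $\delta\in(0,1]$, depending only on $L,m,\eta$, such that $\|e^{t\cA^*}\varphi_j-\varphi_j\|\le\eta/(4J)$ for $0\le t\le\delta$. For an integer $p\ge2$, put
\[
\Xi=\Big(\frac p\delta\int_0^{\delta/p}e^{t\cA^*}dt\Big)^p .
\]
This is an average of $e^{t\cA^*}$ over $[0,\delta]$, so $\|\Xi\varphi_j-\varphi_j\|\le\eta/(4J)$. Multiplication by $\cA^*$ turns one factor into $\frac p\delta(e^{\delta\cA^*/p}-I)$. Hence, for $0\le k\le p$, the operator $(\cA^*)^k\Xi$ is the integral of $e^{t\cA^*}$ against a measure on $[0,\delta]$ of total variation at most $(2p/\delta)^k$. Therefore
\begin{equation}\label{eq:Xi}
\|(\cA^*)^k\Xi\|\le c_0(2p/\delta)^k .
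\end{equation}
Put $Y_j(t)=\Xi e^{t\cA^*}\varphi_j$ and $\mu_j(t)=\|e^{t\cA^*}\varphi_j\|$. Then $\dot Y_j=\cA^*Y_j$, and $Y_j$ and $\mu_j$ decay exponentially. By (A3), for all $(X,w)$,
\begin{equation}\label{eq:gram}
\sum_j\int_0^\infty2\langle Y_j,X\rangle\,\mathfrak a(Y_j;X,w)\,dt=-\sum_j\langle\Xi\varphi_j,X\rangle^2\le-|\chi_m(X)|^2+\frac\eta2\|X\|^2 .
\end{equation}

\paragraph{Polynomial approximation.}
Fix $j$ and $t$, and write $Y_j(t)=(\psi_0,\psi)$. Let $\psi^{[k]}$ be the function component of $(\cA^*)^kY_j(t)$. By (A3), $(\psi^{[k]})'=\Lambda^{-1}(\psi^{[k+1]}-M^\top\psi^{[k]})$ for $k<p$. By induction and \eqref{eq:Xi}, the derivatives of $\psi$ satisfy
\[
\|\psi^{(k)}\|\le c_0\,\tau^k\big(2p/\delta+|M|\big)^k\mu_j\le c_0(c_1p)^k\mu_j\quad(0\le k\le p),\qquad c_1=1+L(2/\delta+L).
\]
Let $n\ge\max\{m,3c_1p\}$, so that $n\ge2p$. Put $\hat Y_j=(\psi_0,\ \bar\psi+\cJ\Pi_{n-1}\psi')$. Its function component is a polynomial of degree less than $n$. Applying Lemma~\ref{lem:leg}(i) $p-1$ times gives
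\[
\|Y_j-\hat Y_j\|_1\le2\|(I-\Pi_{n-1})\psi'\|\le2n^{1-p}\|\psi^{(p)}\|\le cp\,3^{-p}\mu_j .
\]
Also $\|Y_j\|_1+\|\hat Y_j\|_1\le cp\,\mu_j$. Define
\[
\bP=\sum_j\int_0^\infty\chi_n(\hat Y_j)\chi_n(\hat Y_j)^\top dt\succeq0 .
\]
Given $(\chi_n,w)$, let $X$ be the state with these moments whose function component is a polynomial of degree less than $n$. Then $\|X\|=|\chi_n|$. By (A2), $2\chi_n^\top\bP(\bA_n\chi_n+\bB_nw)$ is the left-hand side of \eqref{eq:gram} with $\hat Y_j$ in place of $Y_j$. By (A1), this replacement changes it by at most
\begin{equation}\label{eq:err}
cp^23^{-p}\Big(\sum_j\int_0^\infty\mu_j^2\,dt\Big)\big(|\chi_n|^2+|w|^2\big).
\end{equation}

\paragraph{Choice of $p$.}
By \eqref{eq:short}, $\|e^{t\cA^*}\|\le c_0^{t+1}$. Put $b=1+\log c_0$. The resolvent identity reads
\[
(\ii\omega-\cA^*)^{-1}=\big(I+b(\ii\omega-\cA^*)^{-1}\big)(b+\ii\omega-\cA^*)^{-1}.
\]
Since the system is GES, Plancherel's theorem gives
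\[
\int_0^\infty\mu_j^2\,dt\le(1+b\varrho)^2\int_0^\infty e^{-2bt}\mu_j^2\,dt\le c_0^2(1+b\varrho)^2 .
\]
So the coefficient in \eqref{eq:err} is at most $\eta/2$ for some $p\le c\log(2+\varrho)$. Together with \eqref{eq:gram}, this proves the lemma. \qed

\section{Proofs of Lemmas~\ref{lem:packet} and~\ref{lem:adm}}\label{app:hf}

\subsection{Proof of Lemma~\ref{lem:packet}}

Put $v_j=U_ja$ and $z_j=\cJ v_j$. By the Riemann--Lebesgue lemma, $v_j$ and $U_ja'$ tend weakly to zero. Since $\cJ$ is compact from $L^2$ to $C[0,1]$, the functions $z_j$ and $\cJ(U_ja')$ tend uniformly to zero. Also $\bar v_j\to0$. Apply $\cJ$ to $\ii\omega_jv_j=-\Lambda v_j'+\Lambda U_ja'$. This gives $\ii\omega_jz_j=-\Lambda v_j+o(1)$ in $L^2$. As $U_j$ commutes with $M_0$, we obtain
\begin{align*}
(\cL-\ii\omega_j)v_j&=U_j\cA_0a+(M-M_0)v_j,\\
(\cL-\ii\omega_j)\Gamma_\star z_j&=(\Gamma_\star\Lambda-\Lambda\Gamma_\star)v_j+o(1)=(M-M_0)v_j+o(1).
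\end{align*}
So $u_j^0=v_j-\Gamma_\star z_j$ satisfies $(\cL-\ii\omega_j)u_j^0=U_j\cA_0a+o(1)$. Its inflow and outflow tend to those of $a$, because $U_j(1)\to I$.

Put $w_j=(u_j^0)_\out$ and $x_j=Bw_j/(\ii\omega_j)$. Then $x_j\to0$ and $r_j=Cx_j+Dw_j-(u_j^0)_\tin\to0$. Define
\[
u_j=u_j^0+U_j(I-\theta)\big(I_++I_-U_j(1)^{-1}\big)r_j .
\]
The added term has inflow $r_j$ and outflow $0$, so $X_j=(x_j,u_j)\in\mathcal D(\cA)$. This term and its image under $\cL-\ii\omega_j$ are both $O(|r_j|)$. The ODE component of $(\cA-\ii\omega_j)X_j$ is $Ax_j$, which tends to zero. \qed

\subsection{Proof of Lemma~\ref{lem:adm}}

By GES, there are $\alpha,c>0$ such that $\|X\|\le c\|(s-\cA)X\|$ for $\Re s\ge-\alpha$ and $X\in\mathcal D(\cA)$. Apply this at $s+\ii\omega_j$ to the states of Lemma~\ref{lem:packet}. In the limit,
\begin{equation}\label{eq:A0}
\|a\|\le c\|(s-\cA_0)a\|\qquad\text{for }\Re s\ge-\alpha,\ a\in\mathcal D(\cA_0).
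\end{equation}
For a vector $b$, put $r=(I-KZ(s))b$, $F_s=\exp((M_0-sI)\Delta^{-1}\theta)$ and $a=F_s(b-(I-\theta)r)$. Then $a_\out=EZ(s)b$ and $a_\tin=b-r=Da_\out$. Moreover $(s-\cA_0)a=F_s\Delta r$. On any strip $-\alpha\le\Re s\le s_0$, the matrices $F_s$ and $F_s^{-1}$ are uniformly bounded, so \eqref{eq:A0} gives $|b|\le c'|r|$ there. For $s_0$ large, $|KZ(s)|\le1/2$ when $\Re s\ge s_0$. This proves the first claim.

For large real $s_1$, termwise integration of the series gives
\[
H_\sigma=\lim_{\Omega\to\infty}\frac1{2\Omega}\int_{-\Omega}^\Omega e^{\sigma(s_1+\ii\omega)}\big(I-KZ(s_1+\ii\omega)\big)^{-1}d\omega .
\]
The integrand is holomorphic and bounded on $-\alpha\le\Re s\le s_1$. By Cauchy's theorem we may therefore replace $s_1$ by $-\alpha$, which gives $|H_\sigma|\le c''e^{-\alpha\sigma}$. Since $\Sigma\cap[0,T]$ has at most $\prod_i(1+T/\tau_i)$ elements, $q_T\to0$. \qed

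\section{Proof of Lemma~\ref{lem:obs}}\label{app:obs}

Write $V(X)=\langle X,\mathcal PX\rangle$. The hypotheses extend to complex states: $\mathcal P\succeq0$ and $2\Re\langle\mathcal PX,\cA X\rangle\le-\eps\|X\|^2$ on $\mathcal D(\cA)$. For $a\in L^2$, the states $(0,e^{\ii k\xi}a)$ tend weakly to zero as $k\to\infty$. As $\cK$ is compact, it follows that $Q\succeq0$.

\paragraph{Finite-rank type.}
Let $u_k\in\mathcal D(\cA_0)$ tend weakly to zero in $L^2$. By density, $C_c^\infty(0,1)$ has a finite-dimensional subspace on which $u\mapsto\cK(0,u)$ has the same range as on $L^2$. So there are $\delta_k\to0$ in this subspace such that $X_k=(0,u_k+\delta_k)\in\mathcal D(\cA)$ satisfies $\cK X_k=0$. Then
\[
\langle\mathcal PX_k,\cA X_k\rangle=\langle Q(u_k+\delta_k),\cL(u_k+\delta_k)\rangle .
\]
The terms that contain $\delta_k$ tend to zero. For $\langle Q\delta_k,\cL u_k\rangle$, this is seen by integrating by parts. Hence
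\begin{equation}\label{eq:weak}
\limsup_k\big(2\Re\langle Qu_k,\cL u_k\rangle+\eps\|u_k\|^2\big)\le0 .
\end{equation}

Take first $u_k=e^{\pm\ii k\xi}a$, with $a\in C_c^\infty(0,1)$ complex-valued. The expression in \eqref{eq:weak} equals
\[
\mp k\int a^*\,\ii(Q\Lambda-\Lambda Q)a+2\Re\langle Qa,\cL a\rangle+\eps\|a\|^2 .
\]
Both signs and all $a$ are allowed, so $Q\Lambda=\Lambda Q$ and $Q$ is a weight. By \eqref{eq:energy}, the remaining terms give $\Lambda Q'+\He(QM)\preceq-\eps I$ on $[0,1]$.

Take next $u_k=(I-\theta)^kDb+\theta^kb$ for a vector $b$. Its inflow is $Db$, its outflow is $b$, and $\|u_k\|\to0$. So \eqref{eq:energy} and \eqref{eq:weak} give $D^\top Q_\tin D\preceq Q_\out$. With the weight $\tilde Q$ of Section~\ref{sec:suff}, the weight $Q+\delta\tilde Q$ satisfies $\mathsf B(M)$ for small $\delta>0$.

\paragraph{Compact type.}
Let $Q_0\succeq0$ be obtained from $Q$ by setting to zero the entries with $\lambda_i\ne\lambda_j$. Take $a\in\mathcal D(\cA_0)$ and the states $X_j$ of Lemma~\ref{lem:packet}. They tend weakly to zero, so $\cK X_j\to0$, while $(\cA-\ii\omega_j)X_j$ stays bounded. Since $\langle\mathcal PX_j,X_j\rangle$ is real,
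\[
2\Re\langle\mathcal PX_j,\cA X_j\rangle=2\Re\langle\mathcal PX_j,(\cA-\ii\omega_j)X_j\rangle=2\Re\langle QU_ja,U_j\cA_0a\rangle+o(1).
\]
By the Riemann--Lebesgue lemma, the entries of $Q$ that join different speeds do not contribute to the limit. Therefore $2\Re\langle Q_0a,\cA_0a\rangle\le-\eps\|a\|^2$ for all $a\in\mathcal D(\cA_0)$. In particular, \eqref{eq:weak} holds with $(Q_0,M_0)$ in place of $(Q,M)$. The argument that follows \eqref{eq:weak} then gives $\mathsf B(M_0)$. \qed

\end{document}
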